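# Minimax rates of probability density estimators of multivariate sample maximum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation of the density of the componentwise maximum of $m$ future $d$-variate observations from $n=Nm$ past ones, and ask whether the whole sample can give a faster rate than its $N$ block maxima. The minimax rates in total variation are derived for both kinds of data. They are determined by the probabilities $p_B$ that the maxima of a set $B$ of coordinates occur at the same time. For smoothness $s$, the whole sample gives the rate $\max_B p_B(Np_B)^{-s/(2s+|B|)}$, and the block maxima together with their occurrence times already attain it. For the block maxima alone, $Np_B$ is replaced by $Np_B^2$. The two rates agree when $d=1$, but can differ by a power of $n$ when $d\ge2$. Near independence, the curse of dimensionality disappears one dimension at a time as $m$ grows, so that the risk at first decreases with the forecast period. For $s=2$, the univariate rate is reached in every dimension at $m=n^{1/11}$ with the occurrence times and at $m=n^{1/6}$ without them.

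## 1. Density estimation of multivariate sample maximum

Suppose that $n=Nm$ independent random vectors are observed from a distribution function $F$ on $\mathbb R^d$ with density $f$. The componentwise maximum $M$ of $m$ further vectors has distribution function $G:=F^m$. Its density $g$ is the sample maximum density (*smd*), which we estimate under the loss $\|\widehat g-g\|_1$. Cutting the sample into blocks of length $m$ gives independent copies $M^{(1)},\dots,M^{(N)}$ of $M$. The *occurrence times* of a block tell which of its vectors supplied each coordinate of the maximum.

For $d=1$ we have $g=mfF^{m-1}$. Moriyama [1, 2] studied two nonparametric estimators: one substitutes kernel estimators into this formula, and the other smooths the block maxima. In [1] the first is reported to converge faster when the extreme value index exceeds $-1$. This raises a question about the data themselves. **Can any estimator improve the rate by using more than the block maxima?** We answer it in every dimension. Some restriction is needed, since Beirlant and Devroye [3] showed that no estimator is universally consistent when $m=n$.

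Below, $B$ is a nonempty subset of $\{1,\dots,d\}$, and a subscript $B$ denotes the corresponding subvector or marginal. A block is *concurrent on $B$* if a single vector supplies all coordinates of $M_B$. Put
$$\phi_B:=mf_BF_B^{m-1},\qquad p_B:=\int\phi_B .$$
For $|B|\ge2$ the univariate formula $\phi_B$ is no longer a probability density. It is the density of $M_B$ on the event of concurrence, and $p_B$ is the sample concurrence probability of Dombry et al. [4]. Note that $p_{\{i\}}=1$.

Fix an integer $s\ge1$ and numbers $q>2d+s$ and $L\ge1$, and suppose throughout that $m\ge2s+2$. Let $|y|$ be the maximum norm and $w(y):=(1+|y|)^{-q}$. Let $\mathcal H_B(L)$ be the set of $C^s$ functions $\psi$ on $\mathbb R^B$ with $|\partial^\alpha\psi|\le Lw$ for all $|\alpha|\le s$.

**Assumption 1.** There are $a\in(0,\infty)^d$ and $b\in\mathbb R^d$ such that, for every $B$, the conditional density of $(M_B-b_B)/a_B$ given concurrence on $B$ belongs to $\mathcal H_B(L)$.

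The vectors $a,b$ are unknown and may depend on $m$. No limit law is assumed. The loss and the occurrence times are unchanged by smooth increasing transformations of the coordinates. In particular, Fréchet margins of any index can be reduced to Gumbel margins by taking logarithms.

**Proposition 1.** *In each of the following cases, Assumption 1 holds for all large $m$ with $L$ independent of $m$.*

(i) *$F$ has Gumbel margins and a positive copula density in $C^s([0,1]^d)$. Then $p_B\asymp m^{1-|B|}$.*

(ii) *$F(x)=\exp\{-(\sum_i e^{-x_i/\vartheta})^\vartheta\}$ is the logistic distribution, $0<\vartheta<1$. Then $p_B\asymp1$.*

(iii) *$F$ is normal with a nonsingular correlation matrix $\Sigma$, and $\Sigma_B^{-1}\mathbf 1$ has positive entries for every $B$. Then $p_B\asymp m^{1-\kappa_B}(\log m)^{(\kappa_B-|B|)/2}$, where $\kappa_B:=\mathbf 1^{\mathsf T}\Sigma_B^{-1}\mathbf 1$.*

Stephenson and Tawn [5] introduced occurrence times into likelihood inference for max-stable models. Wadsworth [6] studied the resulting bias for finite $m$, and Huser et al. [7] compared the efficiencies of such parametric methods. Falk et al. [8] gave conditions for $G$ to approach its limit in total variation, and Kaufmann and Reiss [9] related this convergence to that of exceedance point processes. We know of no earlier minimax result for the multivariate *smd*.

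Our upper bounds rest on the following inequality, which requires no smoothness. A tilde marks the quantities belonging to a second distribution.

**Proposition 2.** *Let $F$ and $\widetilde F$ have densities on $\mathbb R^d$, and put $\Delta:=\|G-\widetilde G\|_\infty$. Then*
$$\|g-\widetilde g\|_1\le 2^d\sum_B\|\phi_B-\widetilde\phi_B\|_1+C_d\,\Delta^{1-1/m}\log(e/\Delta),$$
*where $C_d$ depends only on $d$.*

From now on, $C$ and $c$ are positive constants that do not depend on $m$, $N$ or $F$. They may depend on $d,s,q,L$. Put $\beta:=2s/(2s+1)$. Since $\beta<1-1/(2s+2)\le1-1/m$, Proposition 2 gives
$$\|g-\widetilde g\|_1\le C\Big(\sum_B\|\phi_B-\widetilde\phi_B\|_1+\|G-\widetilde G\|_\infty^\beta\Big).\tag{1}$$
The two rates that will appear are
$$r_\nu(p):=\max_B\ p_B\,(Np_B^\nu)^{-s/(2s+|B|)},\qquad \nu=1,2 .$$
Both are increasing in each $p_B$. The singletons show that both are at least the univariate rate $N^{-s/(2s+1)}$.

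Section 2 attains $r_1$ with the block maxima and their occurrence times. Section 3 attains $r_2$ with the block maxima alone. Section 4 shows that neither rate can be improved and compares them. The proofs are collected in the Appendices.

## 2. Plug-in estimation of *smd* with occurrence times

Both estimators begin with a standardization. From the first $\lfloor N/2\rfloor$ block maxima, compute the lower and upper quartiles $\widehat b_i$ and $\widehat b_i+\widehat a_i$ of each coordinate. Apply $x\mapsto(x-\widehat b)/\widehat a$ to the other blocks, estimate the *smd* on this scale, and transform back. In the constructions we keep the symbol $N$ for the number of remaining blocks, which affects only constants.

Let $N_B$ be the number of blocks concurrent on $B$. Take a fixed bounded kernel $K_B$ supported in $[-1,1]^B$, with integral one and vanishing moments of orders $1,\dots,s-1$. Define
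$$\widehat\phi_B(y):=\frac1{Nh_B^{|B|}}\sum_{t\text{ concurrent on }B}K_B\Big(\frac{y-M_B^{(t)}}{h_B}\Big),\qquad h_B:=N_B^{-1/(2s+|B|)},$$
with $\widehat\phi_B:=0$ if $N_B=0$. Let $\widehat G$ be the empirical distribution function of the block maxima. Choose a distribution $\widehat F$ with a density which minimizes
$$\mathcal D(\widetilde F):=\sum_B\|\widetilde\phi_B-\widehat\phi_B\|_1+\|\widetilde G-\widehat G\|_\infty^\beta$$
to within $1/N$. The plug-in estimator $\widehat g$ is the density of $\widehat F^m$.

**Theorem 1.** *Under Assumption 1, $\mathrm E\|\widehat g-g\|_1\le C\,r_1(p)$.*

The estimator uses neither $L$ nor the $p_B$. The form of $r_1$ has a simple reading. The part of the *smd* that is jointly unknown in the coordinates $B$ has mass $p_B$, and it is estimated from about $Np_B$ blocks.

## 3. Block-maxima-based estimation of *smd*

Without occurrence times the concurrent blocks cannot be picked out, so $\widehat\phi_B$ is unavailable. We use the minimum distance selection of Yatracos [10] instead. Given densities $g_1,\dots,g_J$ and the empirical measure $\mu$ of $k$ independent draws from $g$, it selects an index $\widehat l$ minimizing $\max_A|\int_Ag_l-\mu(A)|$ over the sets $A=\{g_i>g_{i'}\}$. By Devroye and Lugosi [11, Theorem 6.3] and Hoeffding's maximal inequality,
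$$\mathrm E\|g_{\widehat l}-g\|_1\le3\min_l\|g_l-g\|_1+4\sqrt{\log(2J^2)/(2k)}.\tag{2}$$

Let $L_1=L_1(d,s,q,L)$ be the constant of Appendix C, and let $\mathcal E:=\{2^kN^{-1/2}:k=0,1,\dots,\lfloor\log_2N\rfloor\}$. For $\epsilon\in\mathcal E$, let $\mathcal F_\epsilon$ be the set of distributions with a density such that
$$\widetilde\phi_B\in\epsilon\,(N\epsilon^2)^{s/|B|}\,\mathcal H_B(L_1)\quad\text{for all }B.$$
Values of $\epsilon$ for which this set is empty are dropped. Appendix D divides $\mathcal F_\epsilon$ into at most $\exp(CN\epsilon^2)$ cells, within each of which every $\widetilde\phi_B$ varies by at most $2\epsilon$ in $L^1$.

Split the standardized block maxima into three groups of nearly equal size.

1. From the first group compute $\widehat G$. In every cell choose a member minimizing $\|\widetilde G-\widehat G\|_\infty$ to within $1/N$.
2. For each $\epsilon$, use the second group to select one of the *smd*s of these members.
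3. Use the third group to select among the results for $\epsilon\in\mathcal E$, and call the outcome $\check g$.

**Theorem 2.** *Under Assumption 1, $\mathrm E\|\check g-g\|_1\le C\,r_2(p)$.*

This estimator also adapts to the unknown $p_B$. The concurrent blocks now form a fraction $p_B$ hidden among the others, and their effective number falls to $Np_B^2$. Both estimators are constructed to determine the rates, and we make no claim about computing them efficiently.

## 4. Comparative study

Let $\rho=(\rho_B)$ be prescribed levels of concurrence, which may depend on $m$ and $N$.

**Assumption 2.** $\rho_{\{i\}}=1$ and $\rho_B/m\le\rho_{B\cup\{i\}}\le\rho_B$ for all $i$ and $B$.

Thus adding a coordinate lowers the level at most by the factor $1/m$, which is the effect of an independent coordinate. Let $\mathcal F(\rho)$ be the class of distributions satisfying Assumption 1 and $p_B\le L\rho_B$ for all $B$. Write $R_{\rm all}$, $R_{\rm occ}$ and $R_{\rm max}$ for the minimax risk
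$$\inf_{\widehat g}\ \sup_{F\in\mathcal F(\rho)}\mathrm E\|\widehat g-g\|_1$$
when the estimator uses, respectively, the whole sample, the block maxima with their occurrence times, and the block maxima alone.

**Theorem 3.** *There is $L_0=L_0(d,s,q)$ such that, for $L\ge L_0$ and under Assumption 2,*
$$R_{\rm all}\asymp R_{\rm occ}\asymp\max_B\ \rho_B(N\rho_B)^{-\frac{s}{2s+|B|}},\qquad R_{\rm max}\asymp\max_B\ \rho_B(N\rho_B^2)^{-\frac s{2s+|B|}}.$$
*The constants do not depend on $m$, $N$ or $\rho$.*

Whatever the whole sample adds to the rate is therefore contained in the occurrence times. For the term belonging to $B$, recording them is worth as much as multiplying the number of blocks by $1/\rho_B$.

**Corollary 1.** *If $\rho_{\{1,\dots,d\}}$ is bounded away from zero, and in particular if $d=1$, all three risks are of order $N^{-s/(2s+d)}$.*

The univariate advantage in rate reported in [1] for the pointwise error thus has no minimax counterpart here. Indeed, for a max-stable $F$ with scale constants $a_m$, the block-maxima-based estimator of [1] is an ordinary kernel estimator of a rescaled fixed density. With bandwidth $a_mN^{-1/5}$ its pointwise mean squared error is $O(a_m^{-2}N^{-4/5})$, which is the order found in [1] for the plug-in estimator. A gain in rate first becomes possible in two dimensions.

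**Corollary 2.** *Let $d=2$ and $\rho_*:=\rho_{\{1,2\}}$. Then $R_{\rm occ}$ has the univariate order $N^{-s/(2s+1)}$ if and only if $\rho_*=O(N^{-s/\{(2s+1)(s+2)\}})$. The same holds for $R_{\rm max}$ if and only if $\rho_*=O(N^{-s/(4s+2)})$. Moreover,*
$$R_{\rm max}/R_{\rm all}\to\infty\iff\rho_*\to0\ \text{ and }\ \rho_*N^{s/(4s+2)}\to\infty .$$

For example, take $s=2$, $m=n^{1/4}$ and a bivariate normal $F$. By Proposition 1, Theorem 1 gives the univariate rate for every correlation below $7/13$, and Theorem 2 gives it for every correlation below $1/4$.

The next corollary treats the levels of Proposition 1(i). For $d=2$ they correspond to near independence in the sense of Ledford and Tawn [12].

**Corollary 3.** *Let $d\ge2$, $\rho_B=m^{1-|B|}$ and $m\asymp n^\tau$ with $0<\tau<1$. Then $R_{\rm all}\asymp R_{\rm occ}\asymp n^{-e_1}$ and $R_{\rm max}\asymp n^{-e_2}$, where*
$$e_\nu:=\min_{1\le j\le d}\Big\{\tau(j-1)+\frac{s\{1-\tau-\nu\tau(j-1)\}}{2s+j}\Big\}.$$
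*The minimum is attained at the smallest $j<d$ with*
$$\tau\ge\tau_{\nu,j}:=\frac{s}{(2s+j)(2s+j+1)-s\{\nu(2s+1)-1\}},$$
*or at $j=d$ if there is none. In particular:*

(i) *For each $\tau$, the exponents $e_\nu$ are positive and do not depend on $d$ once $d$ is large.*

(ii) *$e_1>e_2$ if and only if $\tau<s/(5s+2)$.*

(iii) *$e_1$ increases with $\tau$ up to $\tau=s/(2s^2+6s+2)$. From there on it equals the univariate exponent $(1-\tau)s/(2s+1)$.*

The minimizing $j$ is the effective dimension of the problem. For $s=2$ and the whole sample, it falls to $3$, $2$ and $1$ at $m=n^{1/24}$, $n^{1/17}$ and $n^{1/11}$. For the block maxima alone, the same steps occur at $m=n^{1/19}$, $n^{1/12}$ and $n^{1/6}$. Table 1 compares these rates with the classical rate $N^{-2/(4+d)}$ of Corollary 1.

**Table 1.** Exponents of $n$ in the minimax risks for $s=2$ and $\rho_B=m^{1-|B|}$.

| $m$ | $d=2$: classical | $R_{\rm max}$ | $R_{\rm all},R_{\rm occ}$ | $d=10$: classical | $R_{\rm max}$ | $R_{\rm all},R_{\rm occ}$ |
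|---|---|---|---|---|---|---|
| fixed | −1/3 | −1/3 | −1/3 | −1/7 | −1/7 | −1/7 |
| $n^{1/20}$ | −19/60 | −1/3 | −7/20 | −19/140 | −5/16 | −12/35 |
| $n^{1/11}$ | −10/33 | −1/3 | −4/11 | −10/77 | −1/3 | −4/11 |
| $n^{1/6}$ | −5/18 | −1/3 | −1/3 | −5/42 | −1/3 | −1/3 |
| $n^{1/4}$ | −1/4 | −3/10 | −3/10 | −3/28 | −3/10 | −3/10 |

## Appendices

Write $j=|B|$ and $\partial_D=\prod_{i\in D}\partial/\partial y_i$. For a smooth function $V$ on $\mathbb R^S$, put $v_D:=-\partial_DV$. Faà di Bruno's formula gives
$$\partial_S\,e^{-\eta V}=e^{-\eta V}\sum_\pi\eta^{|\pi|}\prod_{D\in\pi}v_D,\tag{3}$$
where $\pi$ runs over the partitions of $S$. If $F_S=e^{-V/m}$, then (3) equals $f_S$ for $\eta=1/m$ and $g_S$ for $\eta=1$, and
$$\phi_S=e^{-V}\sum_\pi m^{1-|\pi|}\prod_{D\in\pi}v_D.\tag{4}$$

### A. Proof of Proposition 1

In this proof the constants may depend on $F$. Work in the coordinates $y=(x-b)/a$, and put $t:=\max_{i\in B}\max(-y_i,0)$. It suffices to find numbers $\sigma_B$ such that, for $|\alpha|\le s$,
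$$m|\partial^\alpha f_B|\le C\sigma_Be^{Ct-c|y|},\qquad m|\partial^\alpha F_B|\le Ce^{Ct}\ \ (\alpha\ne0),\qquad F_B^m\le e^{-t^2/2},\tag{5}$$
and such that $mf_B\ge c\sigma_B$ on $[0,1]^B$ and $F_i(0)\ge1-1/m$. Indeed, since $m-1-s\ge m/2$, the product rule then gives
$$|\partial^\alpha\phi_B|\le C\sigma_Be^{Ct-t^2/4-c|y|}\le C\sigma_Bw(y).$$
On $[0,1]^B$ we have $\phi_B\ge c\sigma_B(1-d/m)^{m-1}$. Hence $p_B\asymp\sigma_B$, and Assumption 1 follows.

In cases (i) and (ii), normalize so that the margins are $u_i=\exp(-e^{-y_i}/m)$. The conditions on $F_B^m$ and $F_i(0)$ then hold. We also use $\prod_{i\in B}e^{-y_i}\le e^{2jt-|y|}$.

(i) We have $f_B=c_B(u)\prod_iu_i'$, where the copula density $c_B$ is bounded below and has bounded derivatives up to order $s$. Also $|u_i^{(k)}|\le Cm^{-1}e^{-y_i}e^{Ct}$ for $1\le k\le s+1$. The conditions follow with $\sigma_B=m^{1-j}$.

(ii) Here $F_B=e^{-V/m}$ with $V=(\sum_{i\in B}e^{-y_i/\vartheta})^\vartheta\le je^t$. Differentiation gives $v_D=c_DV\prod_{i\in D}\omega_i$, with $c_D>0$ and $\omega_i:=(e^{-y_i}/V)^{1/\vartheta}\le1$. Each derivative of $V$ or $v_D$ is bounded by a constant multiple of the function itself. Since $\omega_i\le(e^{-y_i}/V)^{1/j}$,
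$$\prod_{D\in\pi}v_D\le CV^{|\pi|-1}\prod_{i\in B}e^{-y_i/j}.$$
Thus (3) gives (5) with $\sigma_B=1$. The term $\pi=\{B\}$ gives the lower bound.

(iii) Take standard normal margins $\Phi$. Define $z$ by $1-\Phi(z)=1/m$, so that $z^2\asymp\log m$ and $z/m\le\Phi'(z)\le Cz/m$. With $b_i=z$ and $a_i=1/z$,
$$mf_B(y)=c\,\sigma_B\exp\Big(-\mathbf 1^{\mathsf T}\Sigma_B^{-1}y-\frac{y^{\mathsf T}\Sigma_B^{-1}y}{2z^2}\Big),\qquad\sigma_B:=mz^{-j}\Phi'(z)^{\kappa_B}\asymp m^{1-\kappa_B}z^{\kappa_B-j}.$$
As $\Sigma_B^{-1}\mathbf 1$ is positive, this gives both conditions on $f_B$.

Next, $m\,\partial_iF_B$ is the product of $mz^{-1}\Phi'(z)\exp\{-y_i-y_i^2/(2z^2)\}$ and a conditional normal distribution function with bounded derivatives. This gives the second bound in (5).

For the third bound, let $\Lambda:=-\log\Phi$. On $[1,z]$ we have $\Lambda''(x)\ge x\Phi'(x)\ge z^2/m$. On $(-\infty,1]$ the function $\Lambda''$ is bounded below, because it is positive and tends to one at $-\infty$. For large $m$, the nonnegative increasing function $t\mapsto m\Lambda(z-t/z)$, $t\ge0$, therefore has second derivative at least one. Hence it is at least $t^2/2$. ∎

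### B. Proof of Proposition 2

We may assume $0<\Delta<1/2$. Choose $u\in\mathbb R^d$ with $G_i(u_i)=2\Delta$ for all $i$. Then $\Delta\le\widetilde G_i(u_i)\le3\Delta$. Censoring the maxima at $u$ gives
$$\|g-\widetilde g\|_1\le10d\Delta+\sup_{|\chi|\le1}\big|\mathrm E\chi(M\vee u)-\mathrm E\chi(\widetilde M\vee u)\big|.$$

We replace the $m$ vectors one at a time. Let $Z_k$ be the componentwise maximum of $u$, of $k$ draws from $F$ and of $m-1-k$ draws from $\widetilde F$, all independent. With further independent draws $X\sim F$ and $\widetilde X\sim\widetilde F$, the difference of expectations equals
$$\sum_{k=0}^{m-1}\mathrm E\{\chi(X\vee Z_k)-\chi(\widetilde X\vee Z_k)\}.$$

For fixed $z$, Möbius inversion over the set $\{i:x_i>z_i\}$ gives
$$\chi(x\vee z)=\chi(z)+\sum_B1\{x_B>z_B\}\,\chi_{B,z}(x_B),\qquad\chi_{B,z}(x_B):=\sum_{D\subset B}(-1)^{|B\setminus D|}\chi(x_D,z_{D^c}).$$
Here $x_B>z_B$ means inequality in every coordinate, $D$ may be empty, and $|\chi_{B,z}|\le2^d$. Integrating first over $X,\widetilde X$ and then over $Z_k$, we bound the supremum by
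$$2^d\sum_B\int_{y>u_B}|f_B-\widetilde f_B|\,W_B\,dy,\qquad W_B:=\sum_{k=0}^{m-1}F_B^k\widetilde F_B^{m-1-k}.$$

The function $W_B$ lies between $mF_B^{m-1}$ and $m\widetilde F_B^{m-1}$. Since $x\mapsto x^{1-1/m}$ is subadditive, $|F_B^{m-1}-\widetilde F_B^{m-1}|\le\Delta^{1-1/m}$. Hence
$$|f_B-\widetilde f_B|\,W_B\le|\phi_B-\widetilde\phi_B|+m\Delta^{1-1/m}(f_B+\widetilde f_B).$$
Finally, for any $i\in B$,
$$m\int_{y>u_B}f_B\le m\{1-F_i(u_i)\}\le-\log G_i(u_i)\le\log(1/\Delta),$$
and likewise for $\widetilde f_B$. ∎

### C. Proof of Theorem 1

The loss is at most two, so we may assume that $N$ is large. We use Kiefer's inequality [13]: the empirical distribution function of $k$ independent draws from $G$ satisfies $\mathrm P(\|\widehat G-G\|_\infty>x)\le Ce^{-ckx^2}$. In particular, when $k\asymp N$,
$$\mathrm E\|\widehat G-G\|_\infty^\beta\le CN^{-s/(2s+1)}.\tag{6}$$

*Standardization.* Outside an event of probability $Ce^{-cN}$, we have $G_i(\widehat b_i)\in[\frac18,\frac38]$ and $G_i(\widehat b_i+\widehat a_i)\in[\frac58,\frac78]$ for all $i$. Assumption 1 with $B=\{i\}$ bounds the density of $(M_i-b_i)/a_i$ by $Lw$. Therefore
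$$c\le\widehat a_i/a_i\le C,\qquad|\widehat b_i-b_i|\le Ca_i.$$
Such affine changes alter $w$ and the derivatives only by bounded factors. So on the standardized scale $\phi_B\in p_B\mathcal H_B(L_1)$ for all $B$, with $L_1=L_1(d,s,q,L)$.

The exceptional event adds at most $Ce^{-cN}\le Cr_\nu(p)$ to the risk. Here and in Appendix D we condition on the blocks used for standardization and assume that this event does not occur.

*Estimation of $\phi_B$.* Given which blocks are concurrent on $B$, their maxima $M_B^{(t)}$ are independent with density $\psi:=\phi_B/p_B\in\mathcal H_B(L_1)$. For $N_B\ge1$ write $\widehat\phi_B=(N_B/N)\widehat\psi$. Then $\widehat\psi$ is an ordinary kernel estimator of $\psi$ with $h_B\le1$.

By Taylor's formula, its bias has $L^1$ norm at most $Ch_B^s$. Its variance at $y$ is at most $Cw(y)/(N_Bh_B^j)$, and $\sqrt w$ is integrable. Its conditional $L^1$ risk is thus at most $CN_B^{-s/(2s+j)}$. By Jensen's inequality,
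$$\mathrm E\|\widehat\phi_B-\phi_B\|_1\le\frac CN\mathrm EN_B^{\frac{s+j}{2s+j}}+\mathrm E\Big|\frac{N_B}N-p_B\Big|\le Cp_B(Np_B)^{-\frac s{2s+j}}+N^{-1/2}.$$
Together with (6), this gives $\mathrm E\mathcal D(F)\le Cr_1(p)$.

*Plug-in step.* The criterion $\mathcal D$ is $L^1$-continuous in $\widetilde f$. So $\widehat F$ can be chosen measurably from a countable dense set, with $\mathcal D(\widehat F)\le\mathcal D(F)+1/N$. By (1) and the triangle inequality,
$$\|\widehat g-g\|_1\le C\{\mathcal D(\widehat F)+\mathcal D(F)\}\le C\{2\mathcal D(F)+1/N\}.$$
Taking expectations completes the proof. ∎

### D. Proof of Theorem 2

*The cells.* We use the Kolmogorov–Tikhomirov bound [14, Theorem 2.7.1]. It states that the functions on a unit cube in $\mathbb R^j$ whose derivatives of orders $0,\dots,s$ are bounded by $A$ can be covered by $\exp\{C(A/\eta)^{j/s}\}$ uniform balls of radius $\eta$, for every $\eta>0$.

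Apply this to $\mathcal H_B(L_1)$ on each cube $k+[0,1]^j$, $k\in\mathbb Z^j$, with $A_k=C(1+|k|)^{-q}$ and $\eta_k=c\eta(1+|k|)^{-2d}$. For small $c$ we have $\sum_k\eta_k\le\eta$. Since $q-2d>s$, we also have $\sum_k(A_k/\eta_k)^{j/s}\le C\eta^{-j/s}$. Hence $\mathcal H_B(L_1)$ is covered by $\exp(C\eta^{-j/s})$ balls of $L^1$ radius $\eta$.

Taking $\eta=(N\epsilon^2)^{-s/j}$, rescaling and combining the covers for all $B$ gives the cells of Section 3. The member of each cell can be chosen measurably from a countable subset that is dense for the distance $\|G-\widetilde G\|_\infty$.

*The risk.* Fix $\epsilon\in\mathcal E$ with $r_2(p)\le\epsilon\le2r_2(p)$. The first inequality is equivalent to $p_B\le\epsilon(N\epsilon^2)^{s/|B|}$ for all $B$, so $F\in\mathcal F_\epsilon$.

Let $\widetilde F$ be the member chosen in the cell of $F$. Then $\|\widetilde\phi_B-\phi_B\|_1\le2\epsilon$ for all $B$, and $\|\widetilde G-G\|_\infty\le2\|\widehat G-G\|_\infty+1/N$. By (1) and (6), $\mathrm E\|\widetilde g-g\|_1\le C\epsilon$.

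Now apply (2) to the second group, conditionally on the first. The number $J$ of candidates satisfies $\log J\le CN\epsilon^2$, so the density selected for this $\epsilon$ has risk at most $C\epsilon$. Applying (2) to the third group gives
$$\mathrm E\|\check g-g\|_1\le C\epsilon+C\sqrt{N^{-1}\log\log N}\le Cr_2(p).\qquad∎$$

### E. Proof of Theorem 3

The upper bounds follow from Theorems 1 and 2, because $R_{\rm all}\le R_{\rm occ}$ and $r_\nu(p)\le Lr_\nu(\rho)$. It remains to show $R_{\rm all}\ge cr_1(\rho)$ and $R_{\rm max}\ge cr_2(\rho)$. Fix $B$. The constants in this proof depend only on $d,s,q$.

*Step 1: construction.* Take a smooth function $\lambda:\mathbb R^B\to[0,1]$ that equals one on $[-1,1]^B$ and vanishes outside $[-2,2]^B$. Take a nonzero smooth function $\Psi$ with compact support in $(0,1)$ and $|\Psi'|\le1/2$.

Let $1/h$ be a positive integer. For $k\in\{0,\dots,1/h-1\}^B$ put $Q_k:=h(k+[0,1]^B)$ and $\psi_k(z):=\prod_{i\in B}\Psi'(z_i/h-k_i)$. For signs $\theta=(\theta_k)$ define
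$$\lambda_\theta:=\rho_B\Big(\lambda+h^s\sum_k\theta_k\psi_k\Big),\qquad V_\theta(y):=\sum_{i=1}^de^{-y_i}+\int_{z\not\le y_B}\lambda_\theta(z)\,dz,\qquad F_\theta:=e^{-V_\theta/m}.$$
The function $\lambda_\theta$ is nonnegative and is at least $\rho_B/2$ on $[-1,1]^B$. Its derivatives of orders $0,\dots,s$ are bounded by $C\rho_B$.

The function $F_\theta$ is a distribution function. To sample from it, draw independent coordinates with distribution function $\exp(-e^{-y}/m)$. Then, in the coordinates $B$, take the maximum with the points of an independent Poisson process of intensity $\lambda_\theta/m$. Since $F_\theta$ is smooth, it has a density. The coordinates outside $B$ are independent of those in $B$, and their law does not involve $\theta$.

*Step 2: $F_\theta\in\mathcal F(\rho)$.* Take $a=\mathbf 1$ and $b=0$. For a nonempty set $S$, let $V$ be obtained from $V_\theta$ by putting $y_i=\infty$ outside $S$. For nonempty $D\subset S$,
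$$v_D(y)=e^{-y_i}1\{D=\{i\}\}+1\{D\subset B\}\int_{z_l\le y_l,\ l\in(B\cap S)\setminus D}\lambda_\theta(y_D,z_{B\setminus D})\,dz_{B\setminus D}.$$
So a term of (4) vanishes unless all non-singleton blocks of $\pi$ lie in $B$. Consider such a $\pi$ with $\ell$ non-singleton blocks, and put $A_\pi:=m^{1-|\pi|}\rho_B^\ell$. The following bounds hold for derivatives of orders $0,\dots,s$.

- For $D=\{i\}$, the derivatives of $v_D$ are bounded by $Ce^{-y_i}$.
- For $|D|\ge2$, they are bounded by $C\rho_B$ and vanish unless $y_D\in[-2,2]^D$.
- The derivatives of $e^{-V}$ are bounded by $C\prod_{i\in S}(1+e^{-y_i})^s\exp(-e^{-y_i})$.

Hence the term of (4) belongs to $A_\pi\mathcal H_S(C)$. On $[0,1]^S$ we have $e^{-V}\ge c$, $v_{\{i\}}\ge1/e$ and $v_D\ge\rho_B/2$ for $D\subset B$. So the term, which is nonnegative everywhere, is at least $cA_\pi$ on this cube. It follows that $p_S\asymp\sum_\pi A_\pi$ and $\phi_S\in p_S\mathcal H_S(C)$.

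If $\ell=0$, Assumption 2 gives $A_\pi=m^{1-|S|}\le\rho_S$. If $\ell\ge1$, then $|\pi|\ge1+|S\setminus B|$, and Assumption 2 gives
$$A_\pi\le\rho_Bm^{-|S\setminus B|}\le\rho_{B\cup S}\le\rho_S.$$
Thus $F_\theta\in\mathcal F(\rho)$ whenever $L\ge L_0(d,s,q)$.

*Step 3: changing one sign.* Now take $S=B$. We have $\int\psi_k=0$, and
$$\int_{z\le y}\psi_k(z)\,dz=h^j\prod_{i\in B}\Psi(y_i/h-k_i)$$
vanishes outside $Q_k$. Therefore $\theta_k$ affects $V$ and the $v_D$ only on $Q_k$.

Let a prime denote the result of changing the sign of $\theta_k$. On $Q_k$ all these functions are bounded by $C$, and
$$|V-V'|\le C\rho_Bh^{s+j},\qquad|v_D-v_D'|\le C\rho_Bh^{s+1}\ \ (D\ne B),\qquad|v_B-v_B'|=2\rho_Bh^s|\psi_k|.$$
Let $U_\eta$ be the function (3), so that $U_1=g_B$ and $U_{1/m}=f_B$. For $0<\eta\le1$ we obtain, uniformly on $Q_k$,
$$|U_\eta-U_\eta'|=2\eta\rho_Bh^se^{-\eta V}|\psi_k|+O(\eta\rho_Bh^{s+1}).\tag{7}$$
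Consequently there is a constant $h_0$ such that, for $h\le h_0$,
$$\int_{Q_k}|g_B-g_B'|\ge c\rho_Bh^{s+j}.\tag{8}$$

On $Q_k$, the partition $\{B\}$ in (3) gives $f_B\ge c\rho_B/m$, and the partition into singletons gives $g_B\ge c$. With (7), this yields
$$\int\frac{(f_B-f_B')^2}{f_B}\le\frac{C\rho_Bh^{2s+j}}m,\qquad\int\frac{(g_B-g_B')^2}{g_B}\le C\rho_B^2h^{2s+j}.$$
These integrals bound the Kullback–Leibler divergences for one vector and for one block maximum. The divergence between the two laws of the data is therefore at most $CN\rho_B^\nu h^{2s+j}$, where $\nu=1$ for the whole sample and $\nu=2$ for the block maxima.

*Step 4: Assouad's argument* [15]. Suppose that $N\rho_B^\nu\ge1$. Put $1/h:=\lceil A(N\rho_B^\nu)^{1/(2s+j)}\rceil$, with a constant $A$ so large that $h\le h_0$ and the divergence is at most $1/2$. By Pinsker's inequality, neighbouring laws of the data are then within total variation distance $1/2$.

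For any estimator $\widehat g$ with marginal $\widehat g_B$,
$$\|\widehat g-g_\theta\|_1\ge\sum_k\int_{Q_k}|\widehat g_B-g_{\theta,B}|.$$
Take expectations and average over $\theta$, pairing in the $k$th term the two values of $\theta_k$. By (8), each of the $h^{-j}$ terms contributes at least $c\rho_Bh^{s+j}$. The maximal risk is thus at least
$$c\rho_Bh^s\ge c\rho_B(N\rho_B^\nu)^{-s/(2s+j)}.$$

If $N\rho_B^\nu<1$, the term of $r_\nu(\rho)$ belonging to $B$ is at most $N^{-1/\nu}\le N^{-1/2}$. It is then dominated by the term of a singleton, for which the bound has been proved. Maximizing over $B$ completes the proof. ∎

### F. Proofs of the corollaries

In Corollary 1 all $\rho_B$ are of order one, and the full set gives the largest term.

For Corollary 2, compare the three quantities
$$N^{-\frac s{2s+1}},\qquad\rho_*^{\frac{s+2}{2s+2}}N^{-\frac s{2s+2}},\qquad\rho_*^{\frac1{s+1}}N^{-\frac s{2s+2}}.$$
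The rate $r_1$ is the larger of the first two, and $r_2$ is the larger of the first and the third.

For Corollary 3, let $e_\nu(j)$ be the expression in braces. It is obtained by substituting $\rho_B=m^{1-j}$ and $N=n/m$ into Theorem 3, and it is positive. We have
$$e_\nu(j+1)-e_\nu(j)=\tau-\frac{s\,[1+\tau\{\nu(2s+1)-1\}]}{(2s+j)(2s+j+1)}.$$
This increases with $j$, and it is nonnegative exactly when $\tau\ge\tau_{\nu,j}$. That locates the minimum, and (i) follows because $\tau_{\nu,j}\to0$ as $j\to\infty$.

Statement (ii) follows from $e_1(1)=e_2(1)$, from $e_1(j)>e_2(j)$ for $j\ge2$, and from $\tau_{2,1}=s/(5s+2)$. For (iii), note that $\tau_{1,1}=s/(2s^2+6s+2)$. The derivative of $e_1(j)$ in $\tau$ is $j-1-sj/(2s+j)$, which is positive for $j\ge2$. ∎
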